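\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\tX}{\widetilde X}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\hOmega}{\widehat\Omega}

\title{A Stock--Yogo Threshold for Searches over\\ Fixed-Effect Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the worst-case size of a $t$-test when the fixed effects are chosen, after seeing the data, from two crossed hierarchies. Every specification is correct, errors may be heteroskedastic, and the number of fixed effects may be proportional to the sample size. The worst-case limit of the largest $|t|$ is $|Z|+1/\mu$, where $Z$ is standard normal. The concentration parameter $\mu^2$ is an explicit function of the residual treatment variation, the number of levels searched, and the angle $\varphi$ between the two sets of fixed effects. A nominal 5\% test has worst-case limiting size at most 10\% exactly when $\mu^2$ exceeds about $10.07$. The result rests on a finite-sample maximal inequality with a sharp leading constant, which stays bounded however many specifications are tried. In the least favorable designs the $t$-statistics have the increments of a fractional Brownian motion with Hurst index approaching $\varphi/\pi$. For $q$ crossed hierarchies we obtain the sharp order of the cost.
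\end{abstract}

\section{Introduction}

Regression tables usually show one coefficient under several sets of fixed effects (FE). Workers may be absorbed by occupation or individually, and employers by sector, industry or firm. Each refinement removes treatment variation, and the residual sum of squares $\tau^2$ of the treatment records what remains. Halkiewicz (2026a) studies an increasing sequence of FE specifications and asks whether $\tau^2$ must exceed a threshold, as instrument strength must in Stock and Yogo (2005). For a specification fixed in advance his answer is no: the estimator is unbiased, and studentization removes $\tau^2$.

The answer changes when the reported specification is chosen from the sequence, even if all specifications are unbiased. For one nested sequence and homoskedastic Gaussian errors the analysis is classical, since the scores form a Brownian motion in the clock $\tau^2$. Two-way models pose a different problem. The researcher can refine one dimension while coarsening the other, and in unbalanced data the two projections do not commute. There is then no martingale, and it is not evident that the cost of search is bounded at all.

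We solve this problem. Let $\tau_0^2$ and $\tau^2$ be the residual treatment variation in the coarsest and finest specifications. Let $N$ be the number of levels in the shorter hierarchy, and let $\cos\varphi$ be the largest canonical correlation between the two finest sets of dummies. Put
\begin{equation}\label{eq-B}
v=\frac{\tau_0-\tau}{\tau_0+\tau},\qquad
B=\begin{cases}\sqrt{2\log N},&\varphi\log N\le\pi/2,\\[3pt]
\sqrt{\pi/\varphi}\,\big(2-e^{1/2}N^{-\varphi/\pi}\big),&\varphi\log N>\pi/2.\end{cases}
\end{equation}

Our first result is that search moves the estimate by at most about $\sqrt v\,B$ standard errors beyond the range of the two extreme specifications (Theorem~\ref{thm-max}). The bound holds in finite samples for every design. Since $B\le2\sqrt{\pi/\varphi}$, it is uniform in the sample size, the saturation and the number of specifications.

Second, this quantity is exactly the worst-case distortion. Under homoskedasticity put $\mu^2=1/(vB^2)$. Along a drift with $B\to\infty$ and $\mu$ convergent, the worst-case size of the nominal-$\alpha$ test after search tends to
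\begin{equation}\label{eq-size}
\min\big\{1,\;2\Phi(1/\mu-z_{1-\alpha/2})\big\}.
\end{equation}
The upper bound covers robust standard errors in saturated designs (Theorem~\ref{thm-size}). It is attained by ordinary two-way dummy designs (Theorem~\ref{thm-sharp}).

Third, for $q$ hierarchies whose Gram matrix has condition number $\kappa$, the role of $B$ is played by $\sqrt q\,\kappa^{1/4}$, and this order is sharp (Theorem~\ref{thm-q}).

\paragraph{Related literature.}
Halkiewicz (2026b,c) considers measurement error and concentrated identifying variation within a given specification. Variance estimation with many controls is treated by Cattaneo, Jansson and Newey (2018), Kline, Saggio and S{\o}lvsten (2020) and Jochmans (2022). Guggenberger (2010) studies distortions from pretesting when the coarser estimator may be biased. Our largest $t$-statistic is the post-selection statistic of Berk et al.\ (2013). The Bonferroni and Scheff\'e bounds on it, and the restricted-isometry bound of Bachoc, Blanchard and Neuvial (2018), grow with the number of candidate controls. Resampling methods such as that of Vesely and Andreella (2026) calibrate a given list of specifications but do not say how large the adjustment can be. The closest precedent is Armstrong and Koles\'ar (2018), whose correction for search over one bandwidth depends only on the range searched. Jochmans and Weidner (2019) show that network connectivity governs the precision of estimated fixed effects. We are not aware of earlier work relating it to the cost of search.

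The proofs borrow several ideas. Lemma~\ref{lem-geom}(b) is a form of the ellipsoid of Chamberlain and Leamer (1976). The use of an antisymmetric singular kernel in Lemma~\ref{lem-spec} is inspired by the ordered-search bound of H{\o}yer, Neerbek and Shi (2002) and by Helson and Szeg\H{o} (1960). Bounding selection bias by information follows Russo and Zou (2016). The tree comparison in Theorem~\ref{thm-sharp} comes from generalized random energy models (Bovier and Kurkova, 2004). Borovkov et al.\ (2017) found the order $H^{-1/2}$ of the maximum of fractional Brownian motion. Section~\ref{sec-q} combines the median partitions of Bentley (1975) with the exponential weights of Combes and Thomas (1973).

Section~\ref{sec-setup} gives the model and its geometry. Section~\ref{sec-max} proves the maximal inequality, and Section~\ref{sec-size} derives the threshold. Section~\ref{sec-q} treats more hierarchies, and Section~\ref{sec-disc} concludes.

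\section{Setup and Geometry}\label{sec-setup}

\subsection{Model and design diagnostics}

We condition on the regressors and observe
\[
Y=X\beta_0+W\gamma_0+u\in\R^n,\qquad \E u=0,
\]
where $X$ is the treatment and $W$ contains the controls that are always included. Two hierarchies of further controls are available, such as the dummies of successively finer partitions. After $W$ is partialled out, their column spaces form chains
\[
\{0\}=\A_0\subseteq\dots\subseteq\A_{N_1-1}=\A,\qquad
\{0\}=\B_0\subseteq\dots\subseteq\B_{N_2-1}=\B.
\]
Specification $k=(K,L)$ controls for $W$, $\A_K$ and $\B_L$. Write $\tX_k$ for its residualized treatment and $\tau_k=\|\tX_k\|$, so that $\hbeta_k=\beta_0+\tX_k'u/\tau_k^2$. The coarsest specification has index $0$ and the finest has index $*$. We write $\tau=\tau_*$ and assume $0<\tau<\tau_0$.

Let $N\ge2$ be any integer with $N\ge\min(N_1,N_2)$. Let $\varphi\in[0,\pi/2]$ be any number such that
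\[
|a'b|\le\cos\varphi\,\|a\|\|b\|\qquad(a\in\A,\ b\in\B).
\]
The largest such $\varphi$ is the \emph{angle} of the design. If $W$ is an intercept, one minus its cosine is the spectral gap of the normalized Laplacian of the bipartite graph joining the finest cells. Define $v$ and $B$ by \eqref{eq-B}, and note that $B\ge1$. Put
\[
H=\varphi/\pi,\quad r_k=\tX_k-\tX_*,\quad s_k=\|r_k\|^2,\quad x=r_0,\quad\Delta=\|x\|^2,\quad\zeta_k=r_k-\frac{s_k}{\Delta}x.
\]
Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

\subsection{Nested and non-nested pairs}

Write $k\le l$ if both levels of $l$ are at least as fine as those of $k$.

\begin{lemma}[Nested pairs]\label{lem-geom}
(a) If $k\le l$, then $\|r_k-r_l\|^2=s_k-s_l$. Also $\tau_k^2=\tau^2+s_k$.

(b) The vector $\zeta_k$ is orthogonal to $x$ and $\tX_*$, and $\|\zeta_k\|^2=s_k(1-s_k/\Delta)\le v\tau_k^2$.
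\end{lemma}
\begin{proof}
The vector $r_k$ is the residual of $x$ on $\A_K+\B_L$. It lies in $\A+\B$, which is orthogonal to $\tX_*$. Pythagoras' theorem gives (a). The identity $x'r_k=s_k$ gives the orthogonality and the norm in (b). Finally,
\[
\frac{s_k(\Delta-s_k)}{\tau_k^2}=\tau_0^2+\tau^2-\tau_k^2-\frac{\tau_0^2\tau^2}{\tau_k^2}\le(\tau_0-\tau)^2=v\Delta.\qedhere
\]
\end{proof}

An \emph{antichain} is a set of pairwise incomparable specifications. It has at most $N$ members. We list them as $1,\dots,M$, with $K$ increasing and $L$ decreasing. The next identity replaces Pythagoras' theorem on an antichain.

\begin{lemma}[Non-nested pairs]\label{lem-skew}
Let $\varphi>0$. Along an antichain put $z_j=r_j-z_0$, for any $z_0\in\R^n$. There are numbers $f_j$ and a skew-symmetric matrix $S$ with $\|S\|\le2\cot\varphi$ such that
\begin{equation}\label{eq-skew}
\sgn(j-i)\,\|z_i-z_j\|^2=z_i'Sz_j+f_i-f_j\qquad\text{for all }i,j.
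\end{equation}
\end{lemma}
\begin{proof}
Write $x-r_j=a_j+b_j$, with $a_j\in\A_{K_j}$ and $b_j\in\B_{L_j}$. For $i\le j$, nesting gives $a_i'r_j=0$ and $b_j'r_i=0$. Define $F(a+b)=a-b$ on $\A+\B$, and $F=0$ on its orthogonal complement. Then for $i\le j$,
\begin{align*}
\|r_i-r_j\|^2&=(a_j+b_j-a_i-b_i)'(r_i-r_j)=a_j'r_i+b_i'r_j\\
&=r_i'F(x-r_j)-r_j'F(x-r_i).
\end{align*}
This is \eqref{eq-skew} for $z_0=0$, with $S=F'-F$ and $f_j=r_j'Fx$. Both sides are antisymmetric in $(i,j)$, and a translation changes only the $f_j$.

It remains to bound $S$. Canonical vectors split $\A+\B$ into mutually orthogonal $F$-invariant planes and lines, and $S$ vanishes on the lines. Each plane is spanned by unit vectors $a\in\A$ and $b\in\B$ at an angle $\vartheta\in[\varphi,\pi/2]$. For $z=pa+qb$ and $\tilde z=\tilde pa+\tilde qb$,
\[
z'S\tilde z=2\cos\vartheta\,(p\tilde q-q\tilde p),\qquad|p\tilde q-q\tilde p|\sin\vartheta\le\|z\|\|\tilde z\|.
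\]
Hence $S$ has norm at most $2\cot\vartheta\le2\cot\varphi$ on that plane.
\end{proof}

\section{A Maximal Inequality for Two Hierarchies}\label{sec-max}

In this section the errors may be dependent. We require only that
\begin{equation}\label{eq-subg}
\E e^{\theta'u}\le e^{\bar\sigma^2\|\theta\|^2/2}\qquad\text{for all }\theta\in\R^n.
\end{equation}
Define the weighted average of the two extreme estimates
\[
\bar\beta_k=\frac{(1-s_k/\Delta)\tau^2\hbeta_*+(s_k/\Delta)\tau_0^2\hbeta_0}{\tau_k^2},\qquad\text{so that}\quad\hbeta_k-\bar\beta_k=\frac{\zeta_k'u}{\tau_k^2}.
\]

\begin{theorem}[Cost of search]\label{thm-max}
Under \eqref{eq-subg}, for every design and every $t>0$, with probability at least $1-e^{-t}$,
\[
\max_k\tau_k|\hbeta_k-\bar\beta_k|\le\bar\sigma\sqrt v\,\Big\{B+C\sqrt{t+\log(2B)+\log\log(e\tau_0/\tau)}\Big\}.
\]
\end{theorem}

The proof uses two lemmas. The first shows that an antichain is no rougher than fractional Brownian motion of index $H$, however it is parametrized.

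\begin{lemma}[Spectral decay]\label{lem-spec}
Let $\varphi>0$, and let $z_1,\dots,z_M$ satisfy \eqref{eq-skew} and $\|z_j\|\le R$. Split $[0,1)$ into consecutive intervals $I_1,\dots,I_M$ of arbitrary lengths. Let $z(y)=z_j$ on $I_j$, with Fourier coefficients $\hat z_\ell$. Then for every real $m>0$,
\begin{equation}\label{eq-spec}
\sum_{|\ell|\ge m}\|\hat z_\ell\|^2\le A_HR^2m^{-2H},\qquad A_H=\frac{1+20H}{(1-H)^2H^{2H}}\le1+CH\log(1/H).
\end{equation}
If the $z_j$ are at pairwise distances at least $\delta R$, with $\delta\le1$, then $M\le(C/\delta)^{1/H}$.
\end{lemma}
\begin{proof}
\textbf{Shifts.} Extend $z$ periodically. Put $\nu_\ell=\|\hat z_\ell\|^2$ and $\xi_\ell=2\pi\ell$. By Parseval's identity and skew-symmetry,
\begin{align*}
D(h)&:=\int_0^1\|z(y+h)-z(y)\|^2dy=2\sum_\ell\nu_\ell(1-\cos\xi_\ell h),\\
D_S(h)&:=\int_0^1z(y)'Sz(y+h)\,dy=\sum_\ell\varsigma_\ell\sin\xi_\ell h,
\end{align*}
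where the $\varsigma_\ell$ are real and $|\varsigma_\ell|\le2\nu_\ell\cot\varphi$. Integrate \eqref{eq-skew} over the pairs $(y,y+h)$. The $f$ terms cancel, and the order of a pair is reversed only if it wraps around. Thus for $0\le h<1$,
\[
G(h):=D(h)-D_S(h)=2\int_{1-h}^1\|z(y+h)-z(y)\|^2dy.
\]
So $G$ is periodic, $0\le G(h)\le8R^2h$ for $h\ge0$, and $\int_0^1G=2\sum_{\ell\ne0}\nu_\ell\le2R^2$. Since $s/(1-e^{-s})\le1+s$, for every $s>0$ we get
\begin{equation}\label{eq-laplace}
\int_0^\infty G(h)se^{-sh}dh\le2R^2\min\Big\{1+s,\frac4s\Big\}\le2R^2\Big\{\frac1{1+s}+\frac{10s}{(1+s)^2}\Big\}.
\end{equation}
For the last step use the first entry of the minimum when $s\le3/2$, and the second otherwise. The left side of \eqref{eq-laplace} equals
\[
\sum_\ell\Big\{2\nu_\ell\re\frac{i\xi_\ell}{i\xi_\ell+s}-\varsigma_\ell\im\frac{i\xi_\ell}{i\xi_\ell+s}\Big\}.
\]

\textbf{Averaging over $s$.} For $\Lambda>0$ let $\psi(w)=\{w/(1+w/\Lambda)\}^{2H}$. There is a finite positive measure $\varpi$ on $(0,\Lambda]$ with
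\[
\psi(w)=\int\frac{w}{w+s}\,\varpi(ds)\qquad(\re w\ge0).
\]
For $H=1/2$ it is a point mass. For $H<1/2$, put $y=w/(1+w/\Lambda)$ and $s=p/(1+p/\Lambda)$ in the formula $y^{2H}=\pi^{-1}\sin(2\pi H)\int_0^\infty y(y+p)^{-1}p^{2H-1}dp$. Integrating \eqref{eq-laplace} against $\varpi$ gives
\begin{equation}\label{eq-psi}
\sum_\ell\nu_\ell\big\{\re\psi(i\xi_\ell)-\cot\varphi\,|\im\psi(i\xi_\ell)|\big\}\le R^2\{\psi(1)+10\psi'(1)\}\le R^2(1+20H).
\end{equation}
Let $\vartheta_\ell=\arctan(|\xi_\ell|/\Lambda)$. Then $\psi(i|\xi_\ell|)$ has modulus $(\Lambda\sin\vartheta_\ell)^{2H}$ and argument $\varphi-2H\vartheta_\ell$. By concavity of the sine, the coefficient of $\nu_\ell$ in \eqref{eq-psi} is
\[
(\Lambda\sin\vartheta_\ell)^{2H}\,\frac{\sin(2H\vartheta_\ell)}{\sin(\pi H)}\ge\Lambda^{2H}(2\vartheta_\ell/\pi)^2.
\]
Take $\Lambda=2\pi Hm$. For $|\ell|\ge m$ we have $2\vartheta_\ell/\pi\ge1-H$, and \eqref{eq-spec} follows.

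\textbf{Packing.} Take $M\ge2$ intervals of equal length and $h=1/M$. Then
\begin{align*}
\delta^2R^2\le D(h)&\le4\sum_\ell\nu_\ell\min\{1,(\pi\ell h)^2\}\\
&=8\pi^2h^2\int_0^{1/(\pi h)}m\sum_{|\ell|\ge m}\nu_\ell\,dm\le CR^2M^{-2H}.\qedhere
\end{align*}
\end{proof}

The second lemma uses the following consequence of \eqref{eq-subg}. For a random variable $f$,
\begin{equation}\label{eq-info}
0\le f\le e^a,\quad\E f=1\qquad\Longrightarrow\qquad\|\E[uf]\|^2\le2\bar\sigma^2a.
\end{equation}
Indeed, Jensen's inequality gives $\theta'\E[uf]\le\log\E[fe^{\theta'u}]\le a+\bar\sigma^2\|\theta\|^2/2$, and we may take $\theta=\E[uf]/\bar\sigma^2$.

\begin{lemma}[Maximum over an antichain]\label{lem-anti}
Suppose $z_j=r_j-z_0$ satisfies $\|z_j\|\le R$ along an antichain. Under \eqref{eq-subg}, with probability at least $1-e^{-t}$,
\[
\max_ju'z_j\le\bar\sigma R\,\{B+C\sqrt{t+\log(2B)}\}.
\]
\end{lemma}
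\begin{proof}
Take $\bar\sigma=R=1$. If $H\log N\le1/2$, a union bound suffices. Otherwise $1/H\le B^2\le4/H$. Let $\mathcal E$ be any event of probability at least $e^{-t}$, let $Q=\Pp(\cdot\mid\mathcal E)$, and let $J$ be a maximizing index. We bound $\E_Q[u'z_J]$. Taking $\mathcal E$ to be the event that the maximum exceeds that bound then proves the lemma by contradiction.

In Lemma~\ref{lem-spec}, give $I_j$ length $Q(J=j)$. Put $g(y)=\E_Q[u\mid J=j]$ on $I_j$, so that $\E_Q[u'z_J]=\int_0^1g(y)'z(y)\,dy$. Apply \eqref{eq-info} to each event $\mathcal E\cap\{J=j\}$. Since the entropy of $J$ is at most $\log N$,
\begin{equation}\label{eq-total}
\sum_\ell\|\hat g_\ell\|^2\le2(t+\log N).
\end{equation}
Next draw $U$ uniformly from $I_J$, so that $U$ is uniform on $[0,1)$ under $Q$. For $m\ge1$ let $\mathsf k$ be the Fej\'er kernel with Fourier coefficients $(1-|\ell|/\lceil m/H\rceil)_+$. It is a probability density bounded by $2m/H$, and $(\mathsf k*g)(y)=\E_Q[u\,\mathsf k(y-U)]$. By \eqref{eq-info} and Parseval's identity,
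\begin{equation}\label{eq-low}
\sum_{|\ell|\le m}\|\hat g_\ell\|^2\le2(1-H)^{-2}\{t+\log(2m/H)\}.
\end{equation}

Put $m_1=Ne^{-1/(2H)}>1$ and $p=m_1^{-H}$, so that $B^2=(2-p)^2/H$. The weights $w_\ell=\min\{\max(|\ell|,1),m_1\}^H$ satisfy
\[
w_\ell=1+\int_1^{m_1}Hm^{H-1}\mathbf 1_{|\ell|\ge m}\,dm,\qquad
w_\ell^{-1}=p+\int_1^{m_1}Hm^{-H-1}\mathbf 1_{|\ell|\le m}\,dm.
\]
By \eqref{eq-spec}, $\sum_\ell w_\ell\|\hat z_\ell\|^2\le A_H(2-p)$. Also
\[
p\log N+\int_1^{m_1}Hm^{-H-1}\log m\,dm=\frac{2-p}{2H}.
\]
So \eqref{eq-total} and \eqref{eq-low} give
\[
\sum_\ell w_\ell^{-1}\|\hat g_\ell\|^2\le\frac2{(1-H)^2}\Big\{t+\log\frac2H+\frac{2-p}{2H}\Big\}.
\]
By Cauchy--Schwarz,
\[
(\E_Q[u'z_J])^2\le A_H(1-H)^{-2}\{B^2+4t+4\log(2/H)\}.
\]
The claim follows because $BH\log(1/H)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-max}]
Take $\bar\sigma=1$. Fix $\bar s\in(0,\Delta]$ and first consider the specifications with $s_k\le\bar s$.

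\textbf{Nets.} For $\delta\le1$, cut $[0,\bar s]$ into at most $2\delta^{-2}$ intervals of length at most $\delta^2\bar s$. For each interval $I$, choose among the $r_k$ with $s_k\in I$ a maximal set with pairwise distances exceeding $\delta\sqrt{\bar s}$. By Lemma~\ref{lem-geom}(a), this set is an antichain. It has at most $N$ members, and at most $(C/\delta)^{1/H}$ if $\varphi>0$. Since $\min(\log N,1/H)\le B^2$, the union of these sets is a $\delta\sqrt{\bar s}$-net of log-cardinality at most $CB^2\log(e/\delta)$.

\textbf{Decomposition.} Use the net at $\epsilon=(2B)^{-2}$. Suppose $s_k\in I$, let $s$ be the left endpoint of $I$, and let $r_{k'}$ be a net point from $I$ within $\epsilon\sqrt{\bar s}$ of $r_k$. Then
\begin{equation}\label{eq-three}
\zeta_k=(r_{k'}-sx/\Delta)+(r_k-r_{k'})+(s-s_k)x/\Delta.
\end{equation}
The function $s\mapsto s(1-s/\Delta)$ is 1-Lipschitz on $[0,\Delta]$. By Lemma~\ref{lem-geom}(b), all net points from $I$ therefore lie within $\|\zeta_k\|+2\epsilon\sqrt{\bar s}$ of $sx/\Delta$, for every $k$ with $s_k\in I$. Apply Lemma~\ref{lem-anti} to $\pm u$ and to each $I$. With probability at least $1-e^{-t}$, the first term of \eqref{eq-three} contributes at most $B\|\zeta_k\|+C\sqrt{\bar s(t+\log2B)}$ to $|u'\zeta_k|$, for all $k$.

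For the second term we use Dudley's inequality (Vershynin, 2018, Theorem~8.1.6). If a set containing $0$ has diameter $d$ and covering numbers $\mathcal N$, then with probability at least $1-2e^{-t}$ the maximum of $|u'z|$ over it is at most $C\int_0^d\sqrt{\log\mathcal N}+Cd\sqrt t$. The differences $r_k-r_{k'}$ are covered by differences of net points. Their contribution is thus at most
\[
C\epsilon\sqrt{\bar s}\,\{B\sqrt{\log(e/\epsilon)}+\sqrt t\}\le C\sqrt{\bar s(1+t)}.
\]
The third term is a multiple of $x$ of norm at most $\sqrt{\bar s}$. It contributes at most $\sqrt{2\bar st}$ with probability at least $1-2e^{-t}$. Altogether, with probability at least $1-5e^{-t}$,
\begin{equation}\label{eq-shell}
|u'\zeta_k|\le B\|\zeta_k\|+C\sqrt{\bar s(t+\log2B)}\qquad\text{whenever }s_k\le\bar s.
\end{equation}

\textbf{Scales.} Take a union bound in \eqref{eq-shell} over $\bar s=\min(2^j\tau^2,\Delta)$, $j\ge0$. There are at most $C\log(e\tau_0/\tau)$ such values. The smallest one with $\bar s\ge s_k$ satisfies
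\[
\bar s/\tau_k^2\le\min(2,\Delta/\tau^2)=\min\{2,4v/(1-v)^2\}\le8v.
\]
Divide \eqref{eq-shell} by $\tau_k$ and use $\|\zeta_k\|\le\sqrt v\,\tau_k$.
\end{proof}

\begin{remark}[Simultaneous intervals]\label{rem-sim}
Let $\Pi$ project onto the plane spanned by $\tX_0$ and $\tX_*$. Since $\tX_k=\Pi\tX_k+\zeta_k$,
\[
\max_k\tau_k|\hbeta_k-\beta_0|\le\|\Pi u\|+\max_k\tau_k|\hbeta_k-\bar\beta_k|.
\]
Theorem~\ref{thm-max} therefore controls all estimates at once. If some specifications are wrong, the same bound holds for $\hbeta_k-\E\hbeta_k$. The iterated logarithm cannot be removed, because it already appears for the Brownian scores of one hierarchy.
\end{remark}

\section{Size Under the Drift}\label{sec-size}

\subsection{The concentration parameter}

Let $\sigma_i^2=\E u_i^2$ and $\Omega_k=\sum_i\tX_{k,i}^2\sigma_i^2$. Let $M_k$ be the residual projection of specification $k$, with $X$ among the regressors. We consider the statistics
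\[
T_k=\tX_k'(Y-X\beta_0)/\hOmega_k^{1/2},\qquad\hOmega_k=\sum_ic_{k,i}(M_kY)_i^2.
\]
The weights are $c_{k,i}=\tX_{k,i}^2/(M_k)_{ii}$ for HC2 and $c_{k,i}=\tX_{k,i}^2/(M_k)_{ii}^2$ for HC3. The Hadamard estimator of Hartley, Rao and Kiefer (1969) uses $c_k=(M_k\circ M_k)^{-1}(\tX_k\circ\tX_k)$.

\begin{assumption}\label{ass}
(i) The errors are independent, centered and uniformly sub-Gaussian, with variances bounded away from zero.

(ii) $\lambda_n\log^7n\to0$, where $\lambda_n=\max_{k,i}\tX_{k,i}^2/\tau_k^2$.

(iii) Leverages in the finest specification are at most a constant $\bar h<1$.

(iv) The estimator is HC3; or HC2, with equal variances; or Hadamard, with $\bar h<1/2$.
\end{assumption}

In this section put $\bar\sigma^2=\max_i\sigma_i^2$ and $\omega^2=\Omega_*/\tau^2$. The concentration parameter is
\begin{equation}\label{eq-mu}
\mu_n^2=\frac{\omega^2}{\bar\sigma^2}\cdot\frac{\tau_0+\tau}{\tau_0-\tau}\cdot\frac1{B^2}.
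\end{equation}
Under homoskedasticity it depends on the design alone.

\begin{theorem}[Size after search]\label{thm-size}
Suppose Assumption~\ref{ass} holds, $v\to0$ and $\mu_n\to\mu\in(0,\infty]$. Then for every $c>0$,
\[
\limsup_n\Pp\Big(\max_k|T_k|>c\Big)\le\Pp(|Z|+1/\mu>c),\qquad Z\sim N(0,1).
\]
In particular, $z_{1-\alpha/2}+1/\mu_n$ is an asymptotically valid critical value for every rule that selects a specification.
\end{theorem}
\begin{proof}
Here constants may depend on those in Assumption~\ref{ass}. There are at most $(n+1)^2$ distinct specifications.

\textbf{Standard errors.} We have $\hOmega_k=u'G_ku$ with $G_k=M_k\diag(c_k)M_k$. In each case of (iv), $\E\hOmega_k\ge\Omega_k$. For HC3 this follows from $\E(M_ku)_i^2\ge(M_k)_{ii}^2\sigma_i^2$, and in the other two cases equality holds. Also
\[
\|G_k\|_F\le\|c_k\|\le C\sqrt{\lambda_n}\,\tau_k^2.
\]
In the Hadamard case this uses Gershgorin's lower bound $(1-\bar h)(1-2\bar h)$ on the eigenvalues of $M_k\circ M_k$. The Hanson--Wright inequality (Vershynin, 2018, Theorem~6.2.1) gives
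\[
\Pp(|u'Gu-\E u'Gu|>Ct\|G\|_F)\le2e^{-t}\qquad(t\ge1).
\]
With $t=3\log n$ we obtain $\min_k\hOmega_k/\Omega_k\ge1-o_p(1)$.

\textbf{Gaussian approximation.} We use Proposition~2.1 of Chernozhukov, Chetverikov and Kato (2017). Let $\xi_i\in\R^p$ be independent and centered, with average coordinate variances bounded below. Suppose $D\ge1$, $n^{-1}\sum_i\E|\xi_{ik}|^{2+m}\le D^m$ for $m=1,2$, and $\E e^{|\xi_{ik}|/D}\le2$. Then $n^{-1/2}\sum_i\xi_i$ and its Gaussian analogue give each rectangle probabilities that differ by at most $C\{D^2\log^7(pn)/n\}^{1/6}$. Take $\xi_{ik}=\sqrt n\,\tX_{k,i}u_i/\tau_k$ and $D=C\sqrt{n\lambda_n}$. It now suffices to treat $\tX_k'u/\Omega_k^{1/2}$ with Gaussian $u$, which satisfies \eqref{eq-subg}.

\textbf{Gaussian errors.} Since $v\to0$, we have $\Delta/\tau^2\to0$. Uniformly in $k$, therefore, $\tau_k/\tau\to1$ and $|\Omega_k^{1/2}-\omega\tau|\le\bar\sigma\sqrt\Delta=o(\omega\tau)$. Write
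\[
\frac{\tX_k'u}{\omega\tau}=\frac{\tX_*'u}{\omega\tau}+\frac{s_k}\Delta\frac{x'u}{\omega\tau}+\frac{\zeta_k'u}{\omega\tau}.
\]
The first term is standard normal, and the second is $o_p(1)$ uniformly. By Theorem~\ref{thm-max}, the third is uniformly at most $\mu_n^{-1}\{1+o(1)+O_p(\sqrt{\log2B}/B)\}$ in absolute value. This is $1/\mu+o_p(1)$, since $\mu<\infty$ and $v\to0$ force $B\to\infty$.
\end{proof}

\subsection{Least favorable designs}

A \emph{dummy design} is one in which $W$ is an intercept and each hierarchy consists of the dummies of nested partitions.

\begin{theorem}[The bounds are attained]\label{thm-sharp}
Take any sequence of triples $(\varphi,N,v)$ with $v\in(0,1)$ and $B\to\infty$. There are dummy designs with angle at least $\varphi$, at most $N$ levels per hierarchy and the given $v$, for which Assumption~\ref{ass} holds with i.i.d.\ $N(0,1)$ errors, and:

(a) if $\sqrt v\,B\to1/\mu<\infty$, then $\max_k|T_k|\Rightarrow|Z|+1/\mu$;

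(b) if $\sqrt v\,B\to\infty$ and $v$ stays away from one, then $\max_k|T_k|/(\sqrt v\,B)\to_p1$.
\end{theorem}

We first construct suitable subspaces and then realize them with dummies.

\begin{lemma}[Fractional Brownian antichains]\label{lem-fbm}
Let $0<\varphi<\pi\eta<\pi/2$, $v\in(0,1)$ and $0\le t_1<\dots<t_M\le1$. In some Euclidean space there are a treatment vector and two chains of $M+2$ subspaces, with angle $\varphi$ and the given $v$, such that along an antichain
\[
\tX_j/\tau_j=\sqrt{1-v}\,g_0+\sqrt v\,\zeta_j,\qquad\|\zeta_i-\zeta_j\|^2=2c_0\cos\varphi\,|t_i-t_j|^{2\eta}.
\]
Here $g_0$ and the $\zeta_j$ are unit vectors, $g_0\perp\zeta_j$, and $1/c_0=1+C\eta^2/(\pi\eta-\varphi)$.
\end{lemma}
\begin{proof}
\textbf{A positive semidefinite kernel.} Let $\Psi(t)=|t|^{2\eta}e^{i\varphi\sgn t}$. Its L\'evy representation as a stable exponent is
\[
\Psi(t)=\int_\R(1-e^{-it\xi})\frac{c(\xi)}{|\xi|^{1+2\eta}}d\xi,\qquad c(\xi)=\frac{\Gamma(1+2\eta)}\pi\sin(\pi\eta+\varphi\sgn\xi).
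\]
Note that $c(\xi)\ge(\pi\eta-\varphi)/C$. For a finite complex measure $m$ on $[0,1]$ let $\mathcal Q(m)=\iint\Psi(t-s)\,m(ds)\overline{m(dt)}$. Write $m=m_0+w\,\mathrm{Leb}$, where $m_0$ has total mass zero. Then
\begin{gather*}
\mathcal Q(m_0)=-\int\Big|\int e^{is\xi}m_0(ds)\Big|^2\frac{c(\xi)}{|\xi|^{1+2\eta}}d\xi,\\
\mathcal Q(m)\le\mathcal Q(m_0)+2|w|\Big|\int f\,dm_0\Big|+|w|^2,
\end{gather*}
where $f(s)=\int_0^1\{\Psi(t-s)-\Psi(t)\}dt$. The derivative $f'(s)=s^{2\eta}e^{-i\varphi}-(1-s)^{2\eta}e^{i\varphi}$ is bounded in modulus by $2\eta|\log(s(1-s))|+2\varphi$. Reflect $f$ about $1$ and extend it by zero outside $[0,2]$. Then $\int(1+\xi^2)|\hat f|^2\le C\eta^2$. Fourier inversion and Cauchy--Schwarz give
\[
\Big|\int f\,dm_0\Big|^2\le\frac{C\eta^2}{\pi\eta-\varphi}|\mathcal Q(m_0)|.
\]
Hence $\mathcal Q(m)\le|w|^2/c_0$, which says that $1-c_0\Psi(t-s)$ is positive semidefinite on $[0,1]$.

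\textbf{Vectors.} Write $\langle z,\tilde z\rangle=\sum_lz_l\overline{\tilde z_l}$. Choose complex vectors with $\langle\zeta_i,\zeta_j\rangle=1-c_0\Psi(t_j-t_i)$, and a unit vector $g$ orthogonal to all of them. With $p=(1-v)/(1+v)$, put
\[
r_j=\zeta_j+\sqrt p\,g,\qquad x=(\sqrt p+1/\sqrt p)\,g,
\]
so that $\langle x-r_i,r_j\rangle=c_0\Psi(t_j-t_i)$. Replace every vector $z$ by $(z,\sqrt{-1}\,z)/\sqrt2\in\mathbb C^d$. This preserves Hermitian products and makes all bilinear products vanish. On the complex span of our vectors we then have $\im z\cdot\re\tilde z=\frac12\im\langle z,\tilde z\rangle$.

\textbf{Chains.} Regard $\mathbb C^d$ as a real space with inner product $\re\langle\cdot,\cdot\rangle$. The subspaces $\A=\R^d$ and $\B=e^{i\varphi}\R^d$ span it and have angle $\varphi$. The components of $x-r_j$ in them are
\[
a_j=-\frac{\im\{e^{-i\varphi}(x-r_j)\}}{\sin\varphi},\qquad b_j=e^{i\varphi}\frac{\im(x-r_j)}{\sin\varphi}.
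\]
Therefore
\[
\re\langle a_l,r_j\rangle=-\frac{c_0\im\{e^{-i\varphi}\Psi(t_j-t_l)\}}{2\sin\varphi},\qquad
\re\langle b_l,r_j\rangle=\frac{c_0\im\{e^{i\varphi}\Psi(t_j-t_l)\}}{2\sin\varphi}.
\]
The first vanishes for $l\le j$ and the second for $l\ge j$. So $r_j$ is the residual of $x$ on $\mathrm{span}(a_1,\dots,a_j)+\mathrm{span}(b_j,\dots,b_M)$. Together with $\{0\}$, $\A$ and $\B$, these spans form the two chains.

Finally let the treatment be $x+\tX_*$, where $\tX_*$ points in a new orthogonal direction and $\tau^2=p/v$. Then $\tau_0^2=1/(pv)$ and $\tau_j^2=1/v$, which gives all the assertions.
\end{proof}

\begin{lemma}[Realization by dummies]\label{lem-dummy}
Take a treatment vector and two chains in a Euclidean space, with $v\in(0,1)$ and angle strictly greater than $\varphi$. There are dummy designs with the same numbers of levels, the same $v$ and angle greater than $\varphi$, for which $(\tX_k'\tX_l/n)_{k,l}$ is arbitrarily close to the Gram matrix of the original residuals.
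\end{lemma}
\begin{proof}
Map the space isometrically, by $z\mapsto\mathsf g(z)$, onto a space of centered Gaussian variables. Let $\mathcal F_K$ and $\mathcal G_L$ be the $\sigma$-algebras generated by $\mathsf g(\A_K)$ and $\mathsf g(\B_L)$. The variable $\mathsf g(\tX_k)$ is independent of both. It is therefore the residual of $\mathsf g(\tX_0)$ on the closure of $L^2(\mathcal F_K)+L^2(\mathcal G_L)$. For jointly Gaussian vectors, the maximal correlation between arbitrary functions equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). So the angle, after centering, is unchanged.

Choose bases adapted to the two chains. Quantize the corresponding Gaussian coordinates, and the treatment, on finite dyadic grids of increasing range and resolution. This gives finite nested partitions and cannot decrease the angle. The control spaces increase to dense subspaces of the previous ones, so all residuals converge in $L^2$.

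Fix a fine grid. There are finitely many atoms of positive probability, and the angle and Gram matrix are continuous in these probabilities. Perturb them to rational values, and create observations for each atom in proportion. A small rescaling of the component $\tX_*$ of the treatment restores the value of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
If $H\log N<1/2$, increase $\varphi$ until equality holds, which leaves $B$ unchanged. Then $B=H^{-1/2}(2-e^{1/2-H\log N})$ and $H\to0$. Apply Lemma~\ref{lem-fbm} with angle $\varphi(1+\sqrt H)$ and $\eta=H(1+2\sqrt H)$. Under standard Gaussian errors, the statistics $\tX_j'u/\tau_j$ along the antichain are
\[
\sqrt{1-v}\,Z+\sqrt v\,G(t_j),\qquad\E\{G(t_i)-G(t_j)\}^2=2c_1|t_i-t_j|^{2\eta}.
\]
Here $c_1\to1$, and $G$ is a centered Gaussian process of unit variance, independent of $Z$. We claim that at most $N-2$ points can be chosen so that
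\begin{equation}\label{eq-lower}
\E\max_jG(t_j)\ge(1-o(1))B.
\end{equation}

\textbf{Comparison with a tree.} Passing to subsequences, assume that $H\log N$ converges in $[1/2,\infty]$. Let $y_0$ be the limit if it is finite, and an arbitrarily large constant otherwise. Fix an integer $m\ge2$, and put $\delta=\eta\log(2m)$ and $d=\lceil y_0/\delta\rceil$. Use the points $\sum_{i\le d}2e_i(2m)^{-i}$ with digits $e_i\in\{0,\dots,m-1\}$. Their number is eventually at most $N-2$, because $H\log(m^d)\to y_0\log m/\log(2m)<y_0$. Two points that first differ at digit $i$ are at least $(2m)^{-i}$ apart, so their increment has variance at least $2c_1e^{-2i\delta}$.

Let $V(y)=e^{-2y}$ on $[0,y_0-\frac12]$. Continue $V$ along its tangent, which reaches zero at $y_0$, and set $V=0$ thereafter. Then
\[
V(y)\le e^{-2y},\qquad\int_0^{y_0}\sqrt{-V'}=(2-e^{1/2-y_0})/\sqrt2.
\]
On the tree of digits, attach independent centered normal variables of variance $c_1\{V(i\delta)-V((i+1)\delta)\}$ to the edges at depth $i$. The sums along branches have increments of variance no larger than those of $G$. By the Sudakov--Fernique inequality, their expected maximum is at most that of $G$. Let $\mathsf m_m$ be the expected maximum of $m$ independent standard normals. Choosing the best edge at each step gives
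\[
\E\max G\ge\mathsf m_m\sqrt{c_1}\sum_{i=1}^d\sqrt{V(i\delta)-V((i+1)\delta)}
=(1+o(1))\frac{\mathsf m_m}{\sqrt{2\log2m}}\frac{2-e^{1/2-y_0}}{\sqrt H}.
\]
Since $\mathsf m_m\sim\sqrt{2\log m}$, letting $m\to\infty$, and $y_0\to\infty$ where needed, proves \eqref{eq-lower}.

\textbf{Conclusion.} The Gaussian Poincar\'e inequality bounds the variances of $\max G$ and $\max(-G)$ by one. Hence
\[
\max_k|\tX_k'u|/\tau_k\ge\sqrt{1-v}\,|Z|+\sqrt v\,B\,(1-o_p(1)).
\]
For each triple, Lemma~\ref{lem-dummy} approximates the joint law of these finitely many statistics as closely as we wish by a dummy design. Replicating all rows equally often leaves that law, the angle and $v$ unchanged. With enough replication, $\lambda_n\log^7n$ and all leverages tend to zero. Then Assumption~\ref{ass} holds, and the Hanson--Wright bound gives $\max_k|\hOmega_k/\tau_k^2-1|=o_p(1)$.

This proves the lower bounds. The matching upper bound is Theorem~\ref{thm-size} in case (a), and Theorem~\ref{thm-max} with Remark~\ref{rem-sim} in case (b).
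\end{proof}

Theorems~\ref{thm-size} and~\ref{thm-sharp} establish \eqref{eq-size}. Table~\ref{tab} inverts that formula.

\begin{table}[ht]\centering
\caption{Thresholds for a nominal 5\% two-sided test reported after search.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Worst-case limiting size&10\%&15\%&20\%&25\%&100\%\\
\midrule
$\mu^2$&10.07&3.69&2.17&1.53&0.26\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The threshold in terms of $\tau^2$]
Suppose errors are homoskedastic, $v\to0$ and $\varphi\log N\to\infty$. Then
\[
\mu_n^2\sim\frac\varphi\pi\cdot\frac{\tau^2}{\tau_0^2-\tau^2}.
\]
The concentration parameter is the ratio of surviving to absorbed treatment variation, discounted by the angle.
\end{remark}

\begin{remark}[Stable standard errors give no protection]
Take $v\to0$ and $\sqrt v\,B\to\infty$ in Theorem~\ref{thm-sharp}(b). The fixed effects absorb a vanishing share of the treatment variation. All standard errors agree to first order, and any two estimates have correlation tending to one. Yet with probability tending to one, some specification rejects the true null.
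\end{remark}

\section{More Than Two Hierarchies}\label{sec-q}

Now take $q\ge2$ chains, with largest spaces $\A^{(1)},\dots,\A^{(q)}$ after $W$ is partialled out. A specification chooses one level from each, and $r_k$, $x$ and $\Delta$ are defined as before. Suppose that
\[
\underline\lambda\sum_a\|z_a\|^2\le\Big\|\sum_az_a\Big\|^2\le\bar\lambda\sum_a\|z_a\|^2\qquad(z_a\in\A^{(a)}),
\]
with $\underline\lambda>0$, and put $\kappa=\bar\lambda/\underline\lambda$. For $q=2$ one can take $\kappa=\cot^2(\varphi/2)$.

\begin{theorem}[Cost of $q$ hierarchies]\label{thm-q}
Under \eqref{eq-subg}, with probability at least $1-e^{-t}$,
\[
\max_k|(\tX_k-\tX_*)'u|\le C\bar\sigma\sqrt{\Delta\,(q\sqrt\kappa+t)}.
\]
Conversely, for every $q\ge2$ and $\kappa\ge1$ there is a dummy design with condition number at most $\kappa$ for which the left side has expectation at least $C^{-1}\sqrt{\Delta q\sqrt\kappa}$ under i.i.d.\ $N(0,1)$ errors.
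\end{theorem}
\begin{proof}
Take $\bar\sigma=1$. As in Lemma~\ref{lem-anti}, it suffices to bound $\E_Q[u'r_J]$, where $J$ is a maximizing specification and $dQ/d\Pp\le e^t$, and then to repeat the argument for $-u$. Norms and inner products of random vectors below are in $L^2(Q)$.

\textbf{Median partitions.} Add independent uniform $[0,1)$ variables to the coordinates of $J$, obtaining $U\in\R^q$. Split $\R^q$ successively at the conditional medians of $U_1,\dots,U_q$, and repeat within each box. Round $m$ produces $2^{qm}$ boxes of equal probability. Let $E_m$ be conditional expectation given the box, and put $D_0=E_0$ and $D_m=E_m-E_{m-1}$.

A hyperplane $\{U_a=c\}$ cuts at most half of the children of any box. It follows that every function $f$ of $J$ equals $\sum_mD_mf$. Let $\chi$ be multiplication by $\mathbf 1\{U_a\ge c\}$. For $l<m$, only the cut boxes of round $m-1$ contribute to $E_l\chi D_mf$. They fill a fraction at most $2^{-(m-1-l)}$ of each box of round $l$. Cauchy--Schwarz and taking adjoints give
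\begin{equation}\label{eq-cut}
\|D_l\chi D_m\|\le2^{(1-|l-m|)/2}.
\end{equation}

\textbf{Decay.} Let the columns of $\mathsf Z$ be orthonormal bases of the $\A^{(a)}$, adapted to the chains. Write $r=r_J=x-\mathsf Z\theta$ and $y=\mathsf Z'r$. The inclusion indicator $\chi_c$ of column $c$ has the form above, and it satisfies $\chi_c\theta_c=\theta_c$ and $\chi_cy_c=0$. Put $e_0=\sqrt\Delta$ and $e_m=\|D_mr\|$ for $m\ge1$. Then
\[
\|D_m\theta\|\le e_m/\sqrt{\underline\lambda},\qquad\|D_my\|\le\sqrt{\bar\lambda}\,e_m\qquad(m\ge0).
\]
For $\epsilon\le1/4$ and an integer $M$, let $w_m=e^{2\epsilon\min(m,M)}$, $\mathsf W=\sum_mw_mD_m$ and $T=\sum_{m\ge1}w_me_m^2$. We have $\langle\theta_c,\mathsf Wy_c\rangle=\langle\theta_c,(\chi_c\mathsf W-\mathsf W\chi_c)y_c\rangle$ and $|w_m-w_l|\le2\sqrt{w_mw_l}\sinh(\epsilon|m-l|)$. Summing over columns and using \eqref{eq-cut},
\[
|\langle\theta,\mathsf Wy\rangle|\le\sqrt\kappa\sum_{l\ne m}|w_m-w_l|\,2^{(1-|l-m|)/2}e_le_m\le C_0\epsilon\sqrt\kappa\,(\Delta+T)
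\]
for an absolute constant $C_0\ge2$. On the other hand,
\[
\langle\theta,\mathsf Wy\rangle=\langle x-r,\mathsf Wr\rangle=(x-E_0r)'E_0r-T\le\Delta/4-T.
\]
Take $\epsilon=1/(2C_0\sqrt\kappa)$. Then $T\le3\Delta/2$, and letting $M\to\infty$ gives $\sum_{m\ge0}e^{2\epsilon m}\|D_mr\|^2\le5\Delta/2$.

By \eqref{eq-info}, $\|E_mu\|^2\le2(t+qm\log2)$. Therefore
\[
\sum_me^{-2\epsilon m}\|D_mu\|^2=(1-e^{-2\epsilon})\sum_me^{-2\epsilon m}\|E_mu\|^2\le2t+q/\epsilon.
\]
Applying Cauchy--Schwarz to $\E_Q[u'r]=\sum_m\langle D_mu,D_mr\rangle$ proves the upper bound.

\textbf{Converse.} First let $q=2$. For large $\kappa$, use \eqref{eq-lower} and Lemma~\ref{lem-dummy} with $\cot^2(\varphi/2)=\kappa$, $v=1/2$ and $N=\lceil e^{\pi/\varphi}\rceil$. For bounded $\kappa$, use a balanced two-way layout and $\E|x'u|=\sqrt{2\Delta/\pi}$.

For general $q$, take the Cartesian product of the observation sets of $\lfloor q/2\rfloor$ copies of this design, and add their treatments. If $q$ is odd, include a trivial hierarchy. Centered variables from different copies are orthogonal, so the condition number is unchanged. Each copy carries a share $1/\lfloor q/2\rfloor$ of $\Delta$, and the one-sided maxima $\max_kr_k'u$ add across copies.
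\end{proof}

\section{Discussion}\label{sec-disc}

Residual treatment variation does enter critical values once the fixed effects are chosen from the data. It enters through \eqref{eq-mu}, together with the angle of the design. For small $\varphi$, the worst-case cost follows the Bonferroni rate in $N$ until $\log N$ reaches $\pi/(2\varphi)$. Any amount of further refinement can at most double it. We suggest reporting $\tau_0/\tau$, $N$ and $\varphi$ alongside a table of alternative FE specifications.

The results have limits. Formula \eqref{eq-size} is a worst-case limit as $B\to\infty$, and we have not optimized the constant in Theorem~\ref{thm-max}. For a short list of specifications, simulating the largest statistic from its estimated covariance will be more accurate. Under heteroskedasticity, using $\mu_n$ requires a bound on $\bar\sigma^2/\omega^2$. The hierarchies enter additively, so searches over their interactions are not covered. For $q>2$ the leading constant remains open.

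\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Armstrong, T.~B. and M.~Koles\'ar (2018). A simple adjustment for bandwidth snooping. \emph{Review of Economic Studies} 85.

Bachoc, F., G.~Blanchard and P.~Neuvial (2018). On the post selection inference constant under restricted isometry properties. \emph{Electronic Journal of Statistics} 12.

Bentley, J.~L. (1975). Multidimensional binary search trees used for associative searching. \emph{Communications of the ACM} 18.

Berk, R., L.~Brown, A.~Buja, K.~Zhang and L.~Zhao (2013). Valid post-selection inference. \emph{Annals of Statistics} 41.

Borovkov, K., Y.~Mishura, A.~Novikov and M.~Zhitlukhin (2017). Bounds for expected maxima of Gaussian processes and their discrete approximations. \emph{Stochastics} 89.

Bovier, A. and I.~Kurkova (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 40.

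Cattaneo, M.~D., M.~Jansson and W.~K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.

Chamberlain, G. and E.~E. Leamer (1976). Matrix weighted averages and posterior bounds. \emph{Journal of the Royal Statistical Society B} 38.

Chernozhukov, V., D.~Chetverikov and K.~Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45.

Combes, J.~M. and L.~Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics} 34.

Guggenberger, P. (2010). The impact of a Hausman pretest on the size of a hypothesis test: the panel data case. \emph{Journal of Econometrics} 156.

Halkiewicz, S.~M.~S. (2026a). Variance estimation for saturated fixed-effect specifications. arXiv:2607.05215.

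Halkiewicz, S.~M.~S. (2026b). Breakdown reliability for saturated fixed-effect inference. arXiv:2608.06053.

Halkiewicz, S.~M.~S. (2026c). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hartley, H.~O., J.~N.~K. Rao and G.~Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64.

Helson, H. and G.~Szeg\H{o} (1960). A problem in prediction theory. \emph{Annali di Matematica Pura ed Applicata} 51.

H{\o}yer, P., J.~Neerbek and Y.~Shi (2002). Quantum complexities of ordered searching, sorting, and element distinctness. \emph{Algorithmica} 34.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{Journal of the American Statistical Association} 117.

Jochmans, K. and M.~Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87.

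Kline, P., R.~Saggio and M.~S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.

Kolmogorov, A.~N. and Yu.~A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications} 5.

Russo, D. and J.~Zou (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}.

Stock, J.~H. and M.~Yogo (2005). Testing for weak instruments in linear IV regression. In \emph{Identification and Inference for Econometric Models}. Cambridge University Press.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Vesely, A. and A.~Andreella (2026). Post-selection inference for multiverse analysis in mixed-effects models (PIMAX). arXiv:2607.03225.

\endgroup
\end{document}
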